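# Local steady-state response assignment for nonlinear plants without a relative degree: inverting the moment transfer operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard existence theory for the nonlinear regulator equations requires regular zero dynamics, so plants such as the ball and beam are usually treated by approximation. We instead invert the nonlinear moment transfer operator. The plants are smooth and square, their linearization has no poles or zeros on the imaginary axis, and the results are local. Differentiating the output yields a matrix polynomial whose degree $d$ measures the loss of relative degree. Under a frequency-domain estimate on this polynomial, every smooth desired moment at a neutrally stable linear generator is produced exactly by an input moment of any prescribed finite smoothness. For a single input and $d=1$, the estimate always holds. For $d=1$ with any number of inputs, and for $d=2$ with a single input, it reduces to a uniform non-resonance condition. In these cases, if the linearization is controllable, that condition is also necessary for well-posed inversion. In particular, the regulator equations of the ball and beam have exact local solutions. Examples show that infinite smoothness can fail for $d=1$, and that tracking with bounded state and input can be impossible for $d=2$.

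## I. Introduction

A moment describes the steady-state output of a system driven by a signal generator [2]. Consider the plant

$$\dot x=f(x,u,\mu),\qquad y=h(x,u,\mu), \tag{1}$$

with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $\mu\in\mathbb R^q$, and the generator

$$\dot\omega=S\omega,\qquad \mu=L(\omega), \tag{2}$$

with $\omega\in\mathbb R^\nu$. Under the input $u=M_c(\omega)$, the steady state $x=\Pi(\omega)$ solves the nonlinear Sylvester equation

$$\frac{\partial \Pi}{\partial\omega}S\omega=f(\Pi,M_c,L). \tag{3}$$

The resulting moment is $\mathcal T_S(M_c):=h(\Pi,M_c,L)$. To assign a desired response $M_{\rm des}$, one must solve

$$\mathcal T_S(M_c)=M_{\rm des}. \tag{4}$$

For $M_{\rm des}=0$, equations (3) and (4) are the regulator equations.

Jang and Lee [1] developed this viewpoint for linear plants and called $\mathcal T_S$ the *moment transfer operator*. For a square plant, it is onto when no transmission zero is an eigenvalue of $S$. The same operator is studied in [3]. Both papers propose a nonlinear theory as further work, and [4] studies the solutions of the invariance equation itself.

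Does the absence of resonant zeros still make (4) solvable for nonlinear plants? It does when the relative degree is well defined and the zero dynamics are hyperbolic, by the center manifold theorem [5], [6]. Stable inversion [7] uses the same structure.

Without a relative degree, the zero dynamics can be singular at the equilibrium itself. The standard example is the ball and beam [8]. Available methods include approximate linearization [8], truncated power series [9], tracking of references that satisfy compatibility conditions at singular points [10], and switching [11]. Moreover, a well-defined relative degree is necessary for an analytic compensator to track an open set of references [12]. To our knowledge, exact solvability of the regulator equations had not been established even for the ball and beam with a small sinusoidal reference.

In this paper, we solve (4) without constructing zero dynamics. When the relative degree drops by $d$, new zeros enter from infinity. They are described by a matrix polynomial $p$ of degree $d$, computed from (1) by differentiation. For plants whose linearization has no poles or zeros on the imaginary axis, we prove the following local results.

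1. An estimate on $p$ along the imaginary axis makes the steady-state operator invertible. Equation (4) then has solutions of every finite smoothness (Theorems 1 and 2).
2. For a single input, the estimate holds whenever the zeros of $p$ are real. Hence **a drop of the relative degree by one needs no additional condition** (Corollary 1).
3. If $d=1$, or if $d=2$ and $m=1$, then for a controllable linearization the inversion is well posed if and only if $p^{-1}$ is uniformly bounded on the imaginary axis (Theorem 3).

These results are consistent with [12]. Our inverse may use the future of the reference, which the generator state supplies, and it need not be analytic.

The proofs borrow Hörmander's parametrix construction [13], the boundedness of pseudodifferential operators of type $(1,1)$ [14], and Kato's contraction argument in two norms [15]. Finitely smooth solutions of degenerate equations with a dominant zeroth-order term go back to Moser [16] and to Kohn and Nirenberg [17].

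Section II states the problem, and Section III proves the assignability results. Section IV gives the compensator. Sections V and VI present examples and conclusions.

*Notation:* We write $\partial=d/dt$ and $\langle\zeta\rangle=(1+\zeta^2)^{1/2}$. For signals on $\mathbb R$, $C^\alpha$ is the space of bounded Hölder functions of order $\alpha$, with norm $\|\cdot\|_\alpha$. For integer $\alpha$, this means bounded continuous derivatives up to order $\alpha$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. For square matrices $e$ and $a$, with $a$ invertible, set

$$|e|_a:=\|ea^{-1}\|+\|a^{-1}e\|.$$

## II. Problem formulation

### A. Nonlinear moment

The maps $f,h,L,M_{\rm des}$ are $C^\infty$ and vanish at the origin. The matrix $S$ is neutrally stable, and we choose coordinates in which it is skew-symmetric. Let $(A,B,C,D)$ be the linearization of (1) from $u$ to $y$, with transfer matrix $W(s)$.

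**Assumption 1.** The matrix $A$ has no imaginary eigenvalues, and $\det W(i\zeta)\ne0$ for all $\zeta\in\mathbb R$.

For small bounded signals $u$ and $\mu$, the equation

$$x=(\partial-A)^{-1}\big(f(x,u,\mu)-Ax\big)$$

is a contraction. Thus (1) has a unique small bounded solution $x=\mathcal X(u,\mu)$ on $\mathbb R$. Composition with a smooth function is a smooth operation on each $C^\alpha$. By the implicit function theorem, $\mathcal X$ is therefore smooth near zero in each $C^\alpha$.

Define the steady-state operator

$$\mathcal T(u,\mu):=h(\mathcal X(u,\mu),u,\mu).$$

Both operators commute with time shifts. Applying them to $u=M_c(e^{St}\omega)$ and $\mu=L(e^{St}\omega)$, and evaluating at $t=0$, gives $\Pi(\omega)$ and $\mathcal T_S(M_c)(\omega)$.

### B. Loss of relative degree

Fix a polynomial matrix $\Lambda(s)$, of degree $r$, such that $\det\Lambda$ has no imaginary zeros and

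$$\Lambda(s)W(s)=I+K(s),\qquad K \text{ strictly proper}.$$

Such a matrix is obtained by shifting and normalizing the interactor of [18]. For $m=1$, it can be taken as a constant multiple of $(s+1)^r$, where $r$ is the relative degree of $W$.

Differentiating the output along (1) gives a smooth function $\Phi$ with

$$\Lambda(\partial)y=\Phi(X),\qquad X=(x,u,\dots,u^{(d)},\mu,\dots,\mu^{(r)}). \tag{5}$$

Here $d\ge1$ is an upper bound on the order of the input derivatives that appear near the origin. Define

$$p(X,s):=\sum_{j=0}^d b_j(X)s^j,\qquad b_j:=\frac{\partial\Phi}{\partial u^{(j)}}.$$

Linearizing (5) shows that $p(0,s)=I$ and $K(s)=\Phi_x(0)(sI-A)^{-1}B$.

For $m=1$, suppose that $u$ first appears in $y^{(r_0)}$. Then $p$ has degree $r-r_0$, which is the loss of relative degree. A well-defined relative degree corresponds to $b_j\equiv0$ for all $j\ge1$.

**Definition 1.** The plant is *uniformly non-resonant* if there is a constant $c$ such that, for all $X$ near $0$ and all $\zeta\in\mathbb R$,

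$$\|p(X,i\zeta)^{-1}\|\le c. \tag{6}$$

It is *strongly non-resonant* if, in addition, at $s=i\zeta$,

$$|\partial_X^\beta\partial_s^jp|_p\le c\langle\zeta\rangle^{|\beta|-j},\qquad |\beta|<d,\quad 0\le j\le d. \tag{7}$$

For each $\beta$ with $|\beta|\ge d$, an estimate of the form (7) already follows from (6), since $p$ has degree at most $d$.

### C. Problem statement

For a linear plant, $u$ depends boundedly on $\Lambda(\partial)y$. We ask for a local counterpart of this property.

**Definition 2.** The inversion of $\mathcal T$ is *well posed* if the following hold.

**(W1)** For every $N$ there is $N'$ such that, whenever $\varepsilon:=\|\mu\|_{N'}+\|y_{\rm des}\|_{N'}$ is small enough, the equation $\mathcal T(u,\mu)=y_{\rm des}$ has a solution with $\|u\|_N\lesssim\varepsilon$.

**(W2)** For every non-integer $\alpha>d+1$ there is $N$ such that, for $u,\tilde u,\mu$ small enough in $C^N$,

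$$\|u-\tilde u\|_\alpha\lesssim\big\|\Lambda(\partial)\big(\mathcal T(u,\mu)-\mathcal T(\tilde u,\mu)\big)\big\|_\alpha .$$

**Question 1.** When does (4) have a local solution for every $M_{\rm des}$?

**Question 2.** Which plants admit well-posed inversion?

**Question 3.** Can output feedback make the assigned steady state attractive?

## III. Moment assignability

### A. The linearized equation

Set $\mathcal F(u,\mu):=\Lambda(\partial)\mathcal T(u,\mu)=\Phi(X)$. Near zero, this is a smooth map from $C^{\alpha+d}\times C^{\alpha+r}$ to $C^\alpha$. Its derivative is

$$D_u\mathcal F(u,\mu)=p(X(t),\partial)+K(\partial)+E, \tag{8}$$

where $E=\Phi_x(X)D_u\mathcal X-K(\partial)$. The norm of $E$ on $C^\alpha$ tends to zero with $(u,\mu)$.

The map $\mathcal F$ loses $d$ derivatives, and the inverse of its derivative at zero recovers none of them. The ordinary inverse function theorem therefore does not apply. We first invert (8) along every small trajectory.

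Let $\Delta_k$, $k\ge0$, be the Littlewood–Paley blocks. Let $B^\alpha$ be the space normed by $\sup_k2^{k\alpha}\|\Delta_kv\|$, where $\|\cdot\|$ is either the $L^\infty$ or the $L^1$ norm. In the first case, $B^\alpha=C^\alpha$ for non-integer $\alpha>0$. In the second, all derivatives of order less than $\alpha$ are integrable.

Fix an integer $J>\alpha>0$. A matrix symbol $\sigma(t,\zeta)$ has *size* $\epsilon$ if

$$\|\partial_t^l\partial_\zeta^j\sigma\|\le\epsilon\langle\zeta\rangle^{l-j},\qquad l\le J,\quad j\le2 .$$

Take dyadic cutoffs $\chi_k$ equal to one near the frequency support of $\Delta_k$. Define $\operatorname{Op}(\sigma)v=\sum_kv_k$, where

$$v_k(t)=\int G_k(t,t-\tau)\Delta_kv(\tau)\,d\tau,\qquad G_k(t,\tau)=\frac1{2\pi}\int e^{i\tau\zeta}\sigma(t,\zeta)\chi_k(\zeta)\,d\zeta .$$

The next lemma is classical; see [14]. We include its proof because our symbols have finite smoothness.

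**Lemma 1.** *If $\sigma$ has size $\epsilon$, then $\operatorname{Op}(\sigma)$ has norm $O(\epsilon)$ on both spaces $B^\alpha$.*

*Proof.* Two integrations by parts give

$$\|\partial_t^l\partial_\tau^jG_k\|\lesssim\epsilon\,2^{k(l+j+1)}(1+2^k|\tau|)^{-2}.$$

If $v$ has norm one, then $\|v_k^{(l)}\|\lesssim\epsilon2^{k(l-\alpha)}$ for $l\le J$. Hence

$$\|\Delta_{k'}v_k\|\lesssim\epsilon\,2^{-k\alpha}\min\{1,2^{(k-k')J}\}.$$

Since $0<\alpha<J$, the sum over $k$ is $O(\epsilon2^{-k'\alpha})$. ∎

Call a matrix polynomial $a(t,s)$ of degree at most $d$ *$(c,\delta,N)$-admissible* if the coefficients of $a-I$ have $C^N$ norm at most $\delta$ and, at $s=i\zeta$,

$$\|a^{-1}\|\le c,\qquad |\partial_s^ja|_a\le c\langle\zeta\rangle^{-j},\qquad |\partial_t^l\partial_s^ja|_a\le\delta\langle\zeta\rangle^{l-j} \tag{9}$$

for $0\le j\le d$ and $1\le l\le N$. We use two facts, both for small $\delta$.

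**(F1)** If the plant is strongly non-resonant and $\|X\|_N\le\delta$, then $p(X(t),s)$ is $(c,O(\delta),N)$-admissible. This follows from the chain rule.

**(F2)** Let $a$ be $(c,\delta,N)$-admissible. Let $e$ be a polynomial of degree at most $d$ whose coefficients are $O(\delta)$ in $C^N$, and suppose that $|\partial_t^l\partial_s^je|_a\lesssim\delta\langle\zeta\rangle^{l-j}$ for $0\le l\le N$ and $0\le j\le d$. Then $a+e$ is $(3c,O(\delta),N)$-admissible. Indeed, $|e|_a\le1/2$ implies $|\cdot|_{a+e}\le2|\cdot|_a$.

**Lemma 2.** *Under Assumption 1, fix $c$ and a non-integer $\alpha>d+1$. There are $N$ and $\delta>0$ such that, for every $(c,\delta,N)$-admissible $a$ and every $w\in C^\alpha$, the equation*

$$\mathcal L_av:=\big(a(t,\partial)+K(\partial)\big)v=w$$

*has a unique solution $v\in C^\alpha$. Moreover, $\|v\|_\alpha\lesssim\|w\|_\alpha$, uniformly in $a$.*

*Proof.* Take $N=J+2d$.

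**Existence:** Every derivative of $a^{-1}$ in $(t,s)$ is a sum of terms

$$\pm a^{-1}(\partial^{\gamma_1}a)a^{-1}\cdots(\partial^{\gamma_k}a)a^{-1}. \tag{10}$$

By (9), the symbol $a^{-1}(t,i\zeta)$ has size $O(1)$. Let $R=\operatorname{Op}(a^{-1})$. The Leibniz rule, applied to each dyadic term, gives

$$a(t,\partial)R=I+\operatorname{Op}(\rho),\qquad \rho=\sum_{j=1}^d\frac1{j!}(\partial_s^ja)\,\partial_t^j(a^{-1}).$$

By (10), every derivative of $\rho$ is a sum of products of factors $(\partial^\gamma a)a^{-1}$. At least one factor in each product contains a time derivative. The $j$ derivatives in $t$ and the $j$ derivatives in $s$ contribute opposite powers of $\langle\zeta\rangle$. Thus $\rho$ has size $O(\delta)$.

Next, the symbol $(a^{-1}-I)/(1+i\zeta)$ has size $O(\delta^{1/(2d)})$. Where $\langle\zeta\rangle^d\le\delta^{-1/2}$, this follows from $a^{-1}-I=(I-a)a^{-1}$ and the smallness of the coefficients of $a-I$. Elsewhere it follows from the factor $1/(1+i\zeta)$. By Lemma 1, $R-I$ is small as an operator from $B^\alpha$ to $B^{\alpha-1}$.

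The rational matrices $(1+s)K(s)$ and $(I+K(s))^{-1}$ are proper and have no imaginary poles. Hence $K(\partial)$ maps $B^{\alpha-1}$ to $B^\alpha$, and $I+K(\partial)$ is invertible on $B^\alpha$. Consequently,

$$\mathcal L_aR=I+K(\partial)+\operatorname{Op}(\rho)+K(\partial)(R-I)$$

is invertible for small $\delta$. Then $R(\mathcal L_aR)^{-1}$ is a uniformly bounded right inverse of $\mathcal L_a$ on both spaces $B^\alpha$.

**Uniqueness:** The formal transpose of $\mathcal L_a$ is $a^*(t,\partial)+K(-\partial)^\top$, where

$$a^*(t,s)=\sum_{l=0}^d\frac1{l!}\partial_t^l\partial_s^l\big[a(t,-s)^\top\big].$$

The term $l=0$ is admissible, and the remaining terms satisfy (F2) with $N-d$ in place of $N$. The existence argument therefore applies to the transpose in the $L^1$ version of $B^\alpha$.

Thus, for every $\psi\in C_c^\infty$, there is $\phi$ with integrable derivatives up to order $d$ such that $\mathcal L_a^\top\phi=\psi$. If $v\in C^\alpha$ and $\mathcal L_av=0$, integration by parts gives

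$$\int v^\top\psi=\int(\mathcal L_av)^\top\phi=0.$$

Hence $v=0$. ∎

**Lemma 3.** *Suppose that Assumption 1 holds and the plant is strongly non-resonant. For every non-integer $\alpha>d+1$ there is $N$ such that (8) has a uniformly bounded inverse on $C^\alpha$ whenever $u$ and $\mu$ are small in $C^N$. Moreover, (W2) holds.*

*Proof.* The first assertion follows from (F1), Lemma 2 and the smallness of $E$. For $v=\tilde u-u$, Taylor's formula then gives

$$\|v\|_\alpha\lesssim\|\mathcal F(\tilde u,\mu)-\mathcal F(u,\mu)\|_\alpha+\|v\|_{\alpha+d}^2 .$$

By interpolation, $\|v\|_{\alpha+d}^2\lesssim\|v\|_\alpha\|v\|_{\alpha+2d}$. Taking $N>\alpha+2d$, we can absorb the last term into the left side. ∎

### B. Inversion of the moment transfer operator

We now differentiate the nonlinear equation until it is linear in the highest derivatives. Admissibility survives this operation, so Lemma 2 can be used in an iteration without loss of smoothness.

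**Theorem 1.** *Under Assumption 1, strong non-resonance implies that the inversion of $\mathcal T$ is well posed.*

*Proof.* It remains to prove (W1). Fix $N$ and set $\alpha=d+3/2$. Let $N_0$ be large enough for Lemma 2, with constant $3c$, at both exponents $\alpha$ and $\alpha+d$. Choose an integer $k\ge\max\{N,N_0+2d\}$, and use the unknown

$$z=(1+\partial)^ku.$$

**The differentiated equation:** Regard the derivatives of $x,u,\mu$ as independent variables. Linearization commutes with time differentiation. Hence the derivative of $(1+\partial)^k\Phi(X)$ with respect to $u^{(j)}$ is the coefficient of $\partial^j$ in

$$(1+\partial)^k\circ p(X(t),\partial)=\sum_{l=0}^k\binom kl(\partial_t^lp)(t,\partial)\,(1+\partial)^{k-l}. \tag{11}$$

For $j>k$, only terms with $l<d$ contribute. Their coefficients involve derivatives of $u$ of order at most $2d-1<k$. Therefore $(1+\partial)^k\Phi(X)$ is affine in $u^{(k+1)},\dots,u^{(k+d)}$.

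Let $a_z(t,s)$ be the polynomial part of

$$\sum_{l=0}^{d-1}\binom kl\frac{\partial_t^l\,p(X(t),s)}{(1+s)^l}. \tag{12}$$

The operator $a_z(t,\partial)(1+\partial)^k$ agrees with (11) in all orders above $k$. It follows that $(1+\partial)^k\Phi(X)-a_z(t,\partial)z$ is a smooth function of the derivatives of $x$ and $u$ up to order $k$, and of $\mu$ up to order $k+r$. We can thus write

$$(1+\partial)^k\mathcal F(u,\mu)=\mathcal L_{a_z}z+\mathcal G(z,\mu). \tag{13}$$

For $\gamma\in\{\alpha,\alpha+d\}$, the map $\mathcal G:C^\gamma\times C^{\gamma+k+r}\to C^\gamma$ is smooth near zero. Also $\mathcal G(0,0)=0$. Since $D_u\mathcal F(0,0)=I+K(\partial)$, we have $D_z\mathcal G(0,0)=0$.

Suppose that $\|X\|_{N_0+d}\le\delta$. By (F1), the terms of (12) with $l\ge1$ satisfy the estimates in (F2) relative to $p$. The discarded strictly proper part has its only pole at $-1$, and its coefficients are $O(\delta)$ in $C^{N_0}$. By (6), it satisfies those estimates too. Hence $a_z$ is $(3c,O(\delta),N_0)$-admissible. Its coefficients are locally Lipschitz functions of $z$ in $C^\alpha$.

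**The iteration:** Take $N'>\alpha+d+k+r$, and let $\varepsilon$ be as in (W1). Define

$$\Psi(z):=\mathcal L_{a_z}^{-1}\Big((1+\partial)^k\Lambda(\partial)y_{\rm des}-\mathcal G(z,\mu)\Big).$$

Our choice of $k$ gives $\|X\|_{N_0+d}\lesssim\|z\|_\alpha+\varepsilon$. So Lemma 2 applies for small $z$ and $\varepsilon$, and yields

$$\|\Psi(z)\|_{\alpha+d}\le c_1\big(\varepsilon+\|z\|_{\alpha+d}^2\big).$$

For small $\varepsilon$, the map $\Psi$ therefore preserves the ball $\mathcal B=\{\|z\|_{\alpha+d}\le2c_1\varepsilon\}$. For $z,\tilde z\in\mathcal B$,

$$\mathcal L_{a_z}\big(\Psi(z)-\Psi(\tilde z)\big)=(a_{\tilde z}-a_z)(t,\partial)\Psi(\tilde z)+\mathcal G(\tilde z,\mu)-\mathcal G(z,\mu).$$

The right side has $C^\alpha$ norm $O(\varepsilon\|z-\tilde z\|_\alpha)$. By Lemma 2, $\Psi$ is a contraction in the $C^\alpha$ metric. The ball $\mathcal B$ is complete in this metric, because Hölder norms of non-integer order are lower semicontinuous.

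At the fixed point, (13) gives

$$(1+\partial)^k\Lambda(\partial)\big(\mathcal T(u,\mu)-y_{\rm des}\big)=0 .$$

The operator on the left has no imaginary characteristic roots, so it annihilates no nonzero bounded signal. Thus $\mathcal T(u,\mu)=y_{\rm des}$, and $\|u\|_N\lesssim\varepsilon$. ∎

Uniqueness and time invariance now turn this inverse into a moment.

**Theorem 2.** *Suppose that Assumption 1 holds and the plant is strongly non-resonant. For every generator (2), every $M_{\rm des}$ and every integer $\kappa\ge1$, there are $C^\kappa$ maps $M_c$ and $\Pi$, vanishing at the origin, that solve (3) and (4) on a ball about the origin. The ball may depend on $\kappa$. There is also $\kappa_0$, depending only on the plant, such that any two such solutions of class $C^{\kappa_0}$ agree near the origin.*

*Proof.* Put

$$\mu_\omega(t)=L(e^{St}\omega),\qquad w_\omega(t)=\Lambda(\partial)M_{\rm des}(e^{St}\omega).$$

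These signals depend smoothly on $\omega$ in every $C^N$, and they vanish at $\omega=0$. For any fixed $N$ and all small $\omega$, (W1) gives $u_\omega$ with $\mathcal F(u_\omega,\mu_\omega)=w_\omega$ and $\|u_\omega\|_N\lesssim|\omega|$.

By (W2), small solutions are unique once $N$ is large. This proves the last assertion. It also gives $u_{e^{S\tau}\omega}(t)=u_\omega(t+\tau)$. Therefore

$$M_c(\omega):=u_\omega(0),\qquad \Pi(\omega):=\mathcal X(u_\omega,\mu_\omega)(0)$$

solve (3) and (4) along generator trajectories.

It remains to prove smoothness. Let $N_1>d+1$ be an integer for which (W2) holds at $\alpha=d+3/2$. Set $\alpha_j=N_1+\frac12+(\kappa-j)d$ for $0\le j\le\kappa$. Increase $N$ and shrink the ball so that Lemma 3 applies at all these exponents.

Fix $\omega_0$ in the ball, and let $\mathcal L_0=D_u\mathcal F(u_{\omega_0},\mu_{\omega_0})$. Define

$$u^0_\omega=u_{\omega_0},\qquad e^j_\omega=\mathcal F(u^j_\omega,\mu_\omega)-w_\omega,\qquad u^{j+1}_\omega=u^j_\omega-\mathcal L_0^{-1}e^j_\omega .$$

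With $v=u_\omega^{j+1}-u_\omega^j$, we have

$$e^{j+1}_\omega=\int_0^1\big(D_u\mathcal F(u^j_\omega+\tau v,\mu_\omega)-\mathcal L_0\big)v\,d\tau .$$

Induction gives $\|e^j_\omega\|_{\alpha_j}\lesssim|\omega-\omega_0|^{j+1}$ for $j\le\kappa$. In particular, $u^\kappa_\omega$ is small in $C^{N_1}$, and (W2) yields

$$\|u_\omega-u^\kappa_\omega\|_\alpha\lesssim|\omega-\omega_0|^{\kappa+1}.$$

The map $\omega\mapsto u_\omega^\kappa$ is smooth, and its derivatives up to order $\kappa+1$ are bounded uniformly in $\omega_0$. Thus, at each $\omega_0$, the maps $M_c$ and $\Pi$ have polynomial approximations of degree $\kappa$ with a uniform remainder $O(|\omega-\omega_0|^{\kappa+1})$. By the converse of Taylor's theorem [19], functions with this property are $C^\kappa$. ∎

*Remark 1.* Linearity of the generator is used only for smoothness in $\omega$. For a smooth nonlinear generator with an equilibrium at the origin, the same definitions solve the problem on every compact invariant set sufficiently close to the origin, with (3) read along trajectories. The solution is continuous, by uniqueness and the Arzelà–Ascoli theorem.

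### C. Details on the non-resonance conditions

In the following cases, the derivative estimates (7) need not be checked.

**Lemma 4.** *The plant is strongly non-resonant in each of these cases:*

*(a) $d=1$ and (6) holds;*

*(b) $m=1$, $d=2$ and (6) holds;*

*(c) $m=1$, $d$ is arbitrary, and $p(X,\cdot)$ has only real zeros for all $X$ near $0$.*

*Proof.* The estimates are immediate for $|\zeta|\le1$, so assume $|\zeta|\ge1$.

(a) The identity $i\zeta b_1=p-b_0$ gives $|b_1|_p\lesssim|\zeta|^{-1}$, which is all that (7) requires.

(b) Here $p=b_0-b_2\zeta^2+ib_1\zeta$, with $b_0$ near $1$. By (6),

$$1+|b_1\zeta|+|b_2|\zeta^2\lesssim|p|.$$

This proves (7) for $\beta=0$. For $|\beta|=1$, it remains to show that $|\zeta|\,|\nabla b_2|\lesssim|p|$.

Where $b_2>0$, evaluate (6) at $\zeta^2=b_0/b_2$. This gives a constant $c_2$ such that

$$b_2\le c_2b_1^2 \tag{14}$$

throughout a neighborhood of the origin. Every nonnegative $C^2$ function $\phi$ locally satisfies Glaeser's inequality $|\nabla\phi|^2\lesssim\phi$ [20]. Applying it to $c_2b_1^2-b_2$ gives $|\nabla b_2|\lesssim|b_1|+|b_2|^{1/2}$. Hence $|\zeta|\,|\nabla b_2|\lesssim|p|+|p|^{1/2}\lesssim|p|$.

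(c) Write $p=b_0\prod_{k=1}^d(1+\gamma_ks)$, with real $\gamma_k$, some of which may vanish. Then $|p(X,i\zeta)|\ge|b_0|$, so (6) holds.

Bronshtein's theorem [21] states that the ordered roots of a monic real-rooted polynomial with smooth coefficients are locally Lipschitz. It applies to the $\gamma_k$. Fix a small $c_3>0$. For $|X'-X|\le c_3/\langle\zeta\rangle$ and $|s-i\zeta|\le\langle\zeta\rangle$, we obtain

$$|1+\gamma_k(X')s|\lesssim|1+i\gamma_k(X)\zeta|.$$

Cauchy's estimate now gives

$$|\partial_s^jp(X',i\zeta)|\lesssim\langle\zeta\rangle^{-j}|p(X,i\zeta)|.$$

The derivatives of order $d$ in $X'$ of $\partial_s^jp$ are $O(\langle\zeta\rangle^{d-j})$. Interpolating between these two bounds on the ball of radius $c_3/\langle\zeta\rangle$ proves (7). ∎

For $m=1$ and $d=2$, inequality (14) also implies (6). Indeed, either $|\operatorname{Re}p|\ge b_0/2$, or $b_2\zeta^2\ge b_0/2$ and (14) bounds $|\operatorname{Im}p|$ from below.

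**Theorem 3.** *Suppose that Assumption 1 holds and $(A,B)$ is controllable. Let $d=1$, or let $d=2$ and $m=1$. Then the inversion of $\mathcal T$ is well posed if and only if the plant is uniformly non-resonant.*

*Proof.* **Sufficiency:** Combine Lemma 4 with Theorem 1.

**Necessity:** Fix $\alpha=d+3/2$. Differentiating (W2) gives

$$\|v\|_\alpha\lesssim\|D_u\mathcal F(u,\mu)v\|_\alpha,\qquad v\in C_c^\infty, \tag{15}$$

uniformly for $u,\mu$ small in some $C^N$. The estimate extends to complex $v$.

Suppose that (6) fails. Then there are $X_k\to0$, $\zeta_k\to\infty$ and unit vectors $e_k\to e$ such that $p(X_k,i\zeta_k)e_k\to0$.

By controllability, the derivative at zero of the map $(u,\mu)\mapsto X(0)$ is onto when restricted to a suitable finite-dimensional space of smooth compactly supported signals. Indeed, the input jets at $t=0$ can be chosen freely, and inputs supported away from $t=0$ can adjust $x(0)$. By the inverse function theorem, $X_k$ is attained at $t=0$ by signals $(u_k,\mu_k)$ that tend to zero in every $C^N$.

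Write $b_j(t)$ for the coefficients along these signals, suppressing $k$. Then $b_0-I,b_1,\dots,b_d$ tend to zero in every $C^N$.

*Case $d=1$.* We have $\zeta_kb_1(0)e_k\to ie$. In the time variable $\tau=\zeta_kt$, it follows that

$$p(X(t),\partial)\big(\phi(\zeta_kt)e_k\big)\longrightarrow(\phi+i\phi')e$$

in $C^\alpha$, for each scalar $\phi\in C_c^\infty$.

*Case $d=2$, $m=1$.* We have $\zeta_kb_1(0)\to0$ and $\zeta_k^2b_2(0)\to1$. We can also arrange that $\zeta_k\dot b_2(0)\to0$, as follows.

If this fails, set $\beta_k=\dot b_2(0)$. Along a subsequence, $b_2(0)=O(\beta_k^2)$ and $b_1(0)=o(|\beta_k|)$. Choose $T_k\to\infty$ so slowly that $T_k(\|\dot b_1\|_0+\|\ddot b_2\|_0)\to0$. At $t_k=T_k\beta_k$, Taylor's formula gives

$$b_2(t_k)=T_k\beta_k^2(1+o(1)),\qquad \dot b_2(t_k)=O(|\beta_k|),\qquad b_1(t_k)=o(|\beta_k|).$$

Move the time origin to $t_k$, and replace $\zeta_k$ by $b_2(t_k)^{-1/2}$. All three limits then hold. Consequently, in the variable $\tau$,

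$$p(X(t),\partial)\big(\phi(\zeta_kt)e_k\big)\longrightarrow(\phi+\phi'')e .$$

In both cases the limiting operator annihilates $e^{i\tau}$. Take $\phi(\tau)=\chi(\tau/T)e^{i\tau}$, where $\chi\in C_c^\infty$ equals one near zero and $T\ge1$. Let $v_k=\phi(\zeta_kt)e_k$. Scaling gives

$$\|v_k\|_\alpha\gtrsim\zeta_k^\alpha,\qquad \|p(X(t),\partial)v_k\|_\alpha\lesssim\big(T^{-1}+o(1)\big)\zeta_k^\alpha,$$

with constants independent of $T$. Since $K(\partial)$ gains one derivative and $E\to0$, the other terms of (8) contribute $o(\zeta_k^\alpha)$. For large $T$, this contradicts (15). ∎

A real polynomial of degree one has a real zero. This gives an existence theorem in which $A$ may have imaginary eigenvalues and no estimate has to be verified.

**Corollary 1.** *Let $m=1$, let $(A,B)$ be stabilizable, and suppose that*

$$\det\begin{bmatrix}A-i\zeta I&B\\C&D\end{bmatrix}\ne0\qquad\text{for all }\zeta\in\mathbb R.$$

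*Let $r$ be the relative degree of the linearization. Suppose that, near the origin, $u$ does not appear in $y^{(j)}$ for $j\le r-2$. Then (3) and (4) have a local $C^\kappa$ solution for every generator (2), every $M_{\rm des}$ and every finite $\kappa$.*

*Proof.* Substitute $u=Fx+v$ with $A+BF$ Hurwitz. The new plant satisfies Assumption 1. Both $r$ and the functions $y^{(j)}$, $j\le r-2$, are unchanged, so we may take $d=1$. Apply Lemma 4(c) and Theorem 2, and add $F\Pi$ to the resulting input moment. ∎

## IV. Compensator for steady-state assignment

Once (4) is solved, attractivity follows by linearization, as in [5]. We insert the nonlinear moments into the canonical compensator of [1]:

$$\begin{aligned}
\dot\xi_a&=S\xi_a+F_a\xi_b+G_a\big(y-M_{\rm des}(\xi_a)\big),\\
\dot\xi_b&=F_b\xi_b+G_b\big(y-M_{\rm des}(\xi_a)\big),\\
u&=M_c(\xi_a)+H_b\xi_b .
\end{aligned} \tag{16}$$

Let $M_{\rm open}\in\mathbb R^{m\times\nu}$ be the moment of the linearization of (1) and (2) with $u=0$.

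**Theorem 4.** *Under the hypotheses of Theorem 2, suppose that $(A,B)$ is stabilizable and that $(C,A)$ and $(M_{\rm open},S)$ are detectable. Then the matrices in (16) can be chosen so that the manifold*

$$x=\Pi(\omega),\qquad \xi_a=\omega,\qquad \xi_b=0$$

*is invariant and locally exponentially attractive. In particular, $y-M_{\rm des}(\omega)\to0$ exponentially for all sufficiently small initial states of the plant, compensator and generator.*

*Proof.* Invariance follows from (3) and (4). Differentiating these equations at the origin shows that $DM_c(0)$ assigns $DM_{\rm des}(0)$ to the linearized plant. For such a pair, [1, Theorem 4] states that the listed conditions allow the linear canonical compensator to make the closed-loop matrix Hurwitz.

Choose these gains. The closed-loop vector field is $C^1$, so near the origin the deviation from the manifold obeys a linear equation whose matrix is uniformly close to a Hurwitz matrix. A quadratic Lyapunov function proves exponential decay. ∎

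## V. Examples

### A. The ball and beam

The model of [8], for a solid ball, is

$$\ddot y=\tfrac57\big(y\dot\theta^2-g\sin\theta\big),\qquad \ddot\theta=u .$$

Its linearization is a chain of four integrators. The input first appears in $y^{(3)}$, with coefficient $\frac{10}7y\dot\theta$. Corollary 1 therefore applies. With $A+BF$ Hurwitz, the feedback $u=M_c(\omega)+F(x-\Pi(\omega))$ achieves exact asymptotic tracking near the origin.

For one sinusoid, we can give an explicit range of amplitudes.

**Proposition 1.** *If $|a|\Omega^2\le g/6$, then $y=a\cos\Omega t$ is the output of a periodic trajectory of the ball and beam with a Lipschitz input.*

*Proof.* Use the time variable $\tau=\Omega t$, and set $c(\tau)=\eta\cos\tau$ with $\eta=a\Omega^2/g$. We need a $2\pi$-periodic solution, for $\epsilon=0$, of

$$\sin\theta-\epsilon\theta''=c\,(\theta'^2+7/5). \tag{17}$$

Fix $\epsilon>0$ and write $v=\theta'$, $w=\theta''$. Consider a periodic solution with $|\theta|\le0.24$, $|v|\le0.3$ and $|w|\le0.5$, so that $\cos\theta>0.97$. We claim that all three bounds are strict.

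At a maximum of $|\theta|$, equation (17) gives $|\sin\theta|\le7/30<\sin0.24$. Differentiating (17) gives

$$\begin{aligned}
v\cos\theta-\epsilon v''&=c'(v^2+7/5)+2cvv',\\
w\cos\theta-\epsilon w''&=v^2\sin\theta+c''(v^2+7/5)+4c'vw+2cw^2+2cvw'.
\end{aligned}$$

A maximum $|v|=0.3$ would imply $0.291\le1.49/6$. A maximum $|w|=0.5$ would imply $0.485\le0.0216+2.59/6$. Both inequalities are false, which proves the claim.

Differentiate once more. At a maximum of $|\theta'''|$, its coefficient is

$$\cos\theta-6c'v-6cw\ge0.17,$$

the term containing $\epsilon$ has the favorable sign, and the other terms are bounded. Thus $\theta'''$ is bounded independently of $\epsilon$ and $\eta$.

The linearization of (17) is $\cos\theta-2cv\,\partial_\tau-\epsilon\partial_\tau^2$. It is invertible on periodic functions, by the maximum principle and the Fredholm alternative. Continuation from $\eta=0$, $\theta=0$ therefore gives solutions for all $|\eta|\le1/6$. As $\epsilon\to0$, a subsequence converges in $C^2$ to a solution with Lipschitz $\theta''$. ∎

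For $g=9.81\,\mathrm{m/s^2}$ and a period of ten seconds, this covers amplitudes up to $4.1$ m.

### B. A mechanical class with $d=2$

Consider

$$\ddot y=\varphi(y,\theta,\dot y,\dot\theta)+\gamma(y,\theta)u,\qquad\ddot\theta=u .$$

Assume that $\varphi(0)=\gamma(0)=0$, that $\varphi_\theta(0)=1$, and that $\varphi_{\dot\theta}$ vanishes at zero velocities. After a stabilizing linear state feedback, Theorem 3 applies with $r=4$ and

$$b_2=\gamma,\qquad b_1=\varphi_{\dot\theta}+2\dot\gamma+O(|\gamma|).$$

At zero velocities $b_1=O(|\gamma|)$, so (14) excludes small positive values of $\gamma$. Hence the inversion is well posed if and only if $\gamma\le0$ near the origin.

### C. Finite smoothness cannot be improved

Let $\dot x=-x+u$ and $y=x+\mu(u-x)$, so that Corollary 1 applies. Take $\omega=a(\cos t,\sin t)$, $\mu=\omega_2$ and $M_{\rm des}=\omega_1$. The steady state satisfies $x+a\dot x\sin t=a\cos t$. Near $t=\pi$, the variable $\tau=\cot(t/2)$ turns this into

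$$x-a\tau\frac{dx}{d\tau}=a\,\frac{\tau^2-1}{\tau^2+1}.$$

For $j\ge1$, the Taylor coefficient $x_{2j}$ of a smooth solution must satisfy $(1-2aj)x_{2j}=-2a(-1)^j$. This is impossible at $a=1/(2j)$. These amplitudes accumulate at zero, so no neighborhood of the origin carries a $C^\infty$ solution.

### D. Linear non-resonance is insufficient for $d=2$

Consider

$$\dot y=x_1+\mu u,\qquad\dot x_1=x_2,\qquad\dot x_2=u .$$

Its linearization is a triple integrator, which is controllable and has no zeros. Let $\mu=a\cos t$ and $y_{\rm des}=a\sin t$. For every $a\ne0$, no trajectory with bounded state and input satisfies $y-y_{\rm des}\to0$.

To see this, average such a trajectory over time shifts by multiples of $2\pi$. The equations are linear in the state and input and have periodic coefficients. A weak limit of the averages is therefore a periodic trajectory with bounded input and

$$x_1+au\cos t=a\cos t .$$

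The Fourier coefficients of $u$ satisfy $u_0=0$, $u_k\to0$ and

$$u_{k-1}+u_{k+1}-\frac{2u_k}{ak^2}=\begin{cases}1,&k=1,\\0,&k\ge2.\end{cases}$$

Put $m_k=\max\{|u_k|,|u_{k+1}|\}$. For $k\ge2$, we get $m_{k-1}\le(1+2/(|a|k^2))m_k$. The product of these factors converges and $m_k\to0$, so $u_1=u_2=0$. This contradicts the equation for $k=1$.

## VI. Conclusion

For square plants whose linearization has no imaginary poles or zeros, strong non-resonance can replace a well-defined relative degree in local steady-state assignment. For a single input, a drop of the relative degree by one is always harmless, whereas a drop by two can rule out tracking with bounded state and input. For a controllable linearization, uniform non-resonance characterizes well-posed inversion when $d=1$, and also when $d=2$ and $m=1$.

In the remaining cases, we have proved only sufficiency. Our necessity result concerns well-posedness, so particular moments may still be assignable when uniform non-resonance fails. Characterizing those moments remains open.
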